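\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\pa}{\partial}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\jap}[1]{\langle #1 \rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{One-hidden-layer neural networks with trained biases:\\
an anomalous power law for smooth targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gradient flow of an infinitely wide one-hidden-layer ReLU network on the sphere $S^d$, $d\ge1$, started from uniformly spread neurons and zero output weights. With the hidden layer fixed, smooth even targets are learned faster than any power of the time, and polynomial ones exponentially fast. We prove that an arbitrarily small learning rate for the hidden layer destroys this behavior. For small rates and generic smooth targets whose output weights change sign, the loss is $t^{-\gamma+o(1)}$ with
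\[
\gamma=1+\frac{\sqrt{1+4\kappa^{-2}}}{d+3},
\]
where $\kappa$ is the largest normalized slope of the learned output weights on their zero set. The exponent varies continuously with the learning rate, and power laws occur even for polynomial targets. The same theorem holds for the FReX activation with trained biases.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We consider continuous neural networks with one hidden layer, and we ask whether the model with fixed hidden weights and biases predicts how fast the full network learns.

Our starting point is the work of Maci\`a and Nakamura \cite{MN}. They reduce the one-dimensional ReLU network to
\[
g(x)=T\psi(x)=\int\psi(z)Y(x-z)\,dz,\qquad Y(z)=\max(0,z),
\]
plus an affine term, and they use the identity $Y''=\delta$ to see that a target $f$ has exactly one weight function, $\psi=f''$. Training $\psi$ is a linear process governed by $TT^*$, which resolves frequencies up to $t^{1/4}$ in time $t$. They obtain the same picture for the activation $\mathrm{FReX}(x)=e^{-|x|}$. They also report that learned biases stay roughly uniformly distributed, and they suggest that little is lost by fixing them.

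We restore the training of the hidden layer, with a relative learning rate $\eta>0$. We work on a circle or a sphere, so that no boundary effects interfere. For small $\eta$ the neurons do stay almost uniformly distributed for all time. Nevertheless, the long-time behavior is different. For $\eta=0$ and smooth $f$, the loss $L(t)$ decays faster than every power of $t$. For $\eta>0$ and a generic smooth target whose weight function $\psi$ changes sign, we prove that
\begin{equation}\label{eq-law}
L(t)=t^{-\gamma+o(1)},\qquad
\gamma=1+\frac{\sqrt{1+4\kappa^{-2}}}{d+3},\qquad
\kappa=\sqrt\eta\,\max_{\{\psi=0\}}\frac{|\nabla\psi|}{\rho_\infty}.
\end{equation}
Here $d$ is the dimension, and $\rho_\infty=1+O(\eta)$ is the final density of the neurons. The exponent is thus decided on the zero set of $\psi$. On the line, where $\psi=f''$, this set consists of the inflection points of the target.

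The mechanism is the following. A neuron moves with a speed proportional to its output weight $a$. Training the hidden layer therefore replaces $TT^*$ with $TPT^*$, where $P$ is a second order differential operator whose leading coefficient is proportional to $a^2$. This operator degenerates where $a$ changes sign. In terms of the signed distance $u$ to the zero set, its model is
\[
1-\kappa^2\,\pa_u u^2\pa_u,
\]
which annihilates $u^{-1/2\pm s_*}$, with $s_*=(1/4+\kappa^{-2})^{1/2}$. We show that $P$ is coercive in the Sobolev spaces of order below $s_*$, and this gives the upper bound for $L$. The singular solution $u^{-1/2-s_*}$ gives an almost conserved quantity of the nonlinear flow. When it is nonzero, the error cannot tend to zero in strong norms, and this gives the lower bound.

Section~\ref{s-model} contains the definitions and the statements, and Section~\ref{s-operator} the estimates on $P$. The two bounds are proved in Sections~\ref{s-upper} and~\ref{s-lower}. Some consequences are discussed in Section~\ref{s-obs}.

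We mention the work closest to ours. For gradient flows of infinitely wide networks we refer to \cite{CB,MMN}, for their linearization to \cite{COB}, and for spectral bias to \cite{Rahaman}. The separate contributions of the two layers to the tangent kernel of a univariate ReLU network are studied in \cite{Williams}. Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} prove local convergence of ReLU networks on spheres when the weight densities are bounded below by a positive constant. Their rates improve without limit with the regularity of the data, and they leave the signed case open \cite[Theorem~1.7 and Remark~1.8]{CCCF}. Our theorem shows that, in our signed setting, rates of that kind are false. Our preliminary convergence proof uses their scheme of interpolating between the dissipation and a propagated Sobolev norm.

In the usual theory of scaling laws, a power law in the loss is inherited from power laws in the data and the target \cite{MRS}. In the solvable model of Bordelon, Atanasov and Pehlevan \cite{BAP}, feature learning leaves the exponent unchanged for targets in the Hilbert space of the initial kernel. Our targets belong to that space, so \eqref{eq-law} shows that ReLU networks can depart from this prediction. Xu and Du \cite{XuDu} found a power law of another kind, with the fixed exponent~$3$, when several neurons learn a single ReLU neuron. We know of no earlier result in which a smooth target gives rise to an exponent that depends on the learning rate. On the analytic side, it is classical that degenerate elliptic equations may have only finitely smooth solutions \cite{KN,Christ}. Our splitting of $P$ is a simple version of Bony's paradifferential decomposition \cite{Bony}.

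%%%%%%%%%%%%%%%%%%%%%%%
\section{The continuous model}\label{s-model}

\subsection{Definition of the networks}

Integrals are taken over $S^d$ with its surface measure, and $\jap{\cdot,\cdot}$ is the corresponding bilinear pairing. We set $\Lambda=(1-\Delta)^{1/2}$ and $\jap{V,W}_j=\jap{\Lambda^jV,\Lambda^jW}$, and we write $\norm{\cdot}_j$ for the norm of $H^j(S^d)$, $j\in\re$. The projection onto the spherical harmonics of degree $k$ is $\Pi_k$, and $\lambda_k\asymp1+k$ is the eigenvalue of $\Lambda$ on its range. Throughout,
\[
r=\frac{d+3}{2}.
\]

\noindent\textbf{The ReLU network.} For $d\ge1$, let
\[
g_t(x)=\int\alpha_t(z)\,Y(w_t(z)\cdot x)\,dz,\qquad \alpha_0(z)=0,\quad w_0(z)=z,
\]
where $x\in S^d$, $\alpha_t(z)\in\re$ and $w_t(z)\in\re^{d+1}$. As usual, the last component of $w$ plays the role of the bias. Let $T\psi(x)=\int\psi(z)Y(z\cdot x)\,dz$. The odd part of $T\psi$ is always linear, so \emph{for this network all targets and function spaces are taken to be even}. On the harmonics of even degree $k$, the operator $T$ is multiplication by a nonzero number of modulus $\asymp\lambda_k^{-r}$ \cite[Appendix~D]{Bach}.

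\medskip
\noindent\textbf{The FReX network.} For $d=1$ and $S^1=\re/2\pi\ze$, let
\[
g_t(x)=\int\alpha_t(z)\,Z(x-w_t(z))\,dz,\qquad \alpha_0(z)=0,\quad w_0(z)=z,
\]
where $Z(x)=\sum_{n\in\ze}e^{-|x-2\pi n|}$, and $w_t(z)\in S^1$ is the bias. Here $T\psi=Z*\psi$, the eigenvalues are $2/(1+k^2)$, and no parity is imposed.

\medskip
In both cases $T$ is symmetric, commutes with $\Lambda$, and is an isomorphism from $H^j$ onto $H^{j+r}$. A smooth target $f$ has a unique smooth weight function $\psi=T^{-1}f$. We identify $f$ with $\psi$ when we speak of sets of targets, and we always use the $C^\infty$ topology.

\subsection{Learning by gradient flow}

The loss is $L=\norm{f-g_t}_0^2$, and the learning process is
\begin{equation}\label{eq-flow}
\pa_t\alpha=-\frac12\frac{\delta L}{\delta\alpha},\qquad
\pa_tw=-\frac\eta2\frac{\delta L}{\delta w},
\end{equation}
with functional derivatives in $L^2(dz)$. For $\eta=0$ this is the fixed bias model, and
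\begin{equation}\label{eq-frozen}
f-g_t=e^{-tT^2}f.
\end{equation}
From now on $\eta>0$. The position of a neuron is $\theta=w/|w|$ for ReLU and $\theta=w$ for FReX. We denote by $\rho_t$ the density of the image of $dz$ under $\theta_t$. We set $N=3d+16$ and
\[
\cO=\{f\in C^\infty:\ \sqrt\eta\,\norm{\psi}_N<\e_0\},\qquad
\cO_\pm=\{f\in\cO:\ \min\psi<0<\max\psi\},
\]
where $\e_0>0$ is a sufficiently small number depending only on $d$. Every smooth target belongs to $\cO$ once $\eta$ is small enough.

\begin{prop}\label{p-conv}
For $f\in\cO$, the flow \eqref{eq-flow} has a unique global solution. It is smooth, and each $\theta_t$ is a diffeomorphism. As $t\to\infty$, we have $L(t)\to0$, and $\rho_t$ converges uniformly to a positive function $\rho_\infty$. Moreover, $|\rho_t-1|\le C\eta\norm{\psi}_N^2$ for all $t$.
\end{prop}

We define $\kappa$ and $\gamma$ by \eqref{eq-law}, with $\kappa=0$ if $\psi$ has no zeros, and with $\gamma=\infty$ if $\kappa=0$. Our main result is the following.

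\begin{thm}\label{t-main}
The following statements hold for both networks.
\begin{enumerate}
\item[\rm(i)] For every $f\in\cO$, $j\ge0$ and $\gamma'<\gamma$, there is $C$ such that
\[
\norm{f-g_t}_j^2\le C(1+t)^{-\gamma'+2j/(d+3)},\qquad t\ge0.
\]
\item[\rm(ii)] For every $\nu>0$, there is an open dense subset of $\cO_\pm$ on which $\gamma<\infty$ and $\liminf_{t\to\infty}t^{\gamma+\nu}L(t)>0$.
\item[\rm(iii)] For every $f$ in a dense $G_\delta$ subset of $\cO_\pm$, and for every $j\ge0$,
\[
\norm{f-g_t}_j^2=t^{-\gamma+2j/(d+3)+o(1)},\qquad t\to\infty.
\]
If $d=1$, this subset can be taken to be open.
\end{enumerate}
\end{thm}

Polynomials on the sphere are dense in $C^\infty$, so they are dense in any open set of targets. Combining this with \eqref{eq-frozen}, we obtain the next statement.

\begin{cor}\label{c-poly}
For every $\eta,\nu>0$, there is a set of polynomial targets, dense in $\cO_\pm$, for which $t^{-\gamma-\nu}\le L(t)\le t^{-\gamma+\nu}$ for large $t$, with $\gamma<\infty$. The fixed bias model learns each of these targets exponentially fast.
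\end{cor}

\subsection{Reduction to equations on the sphere}

Multiplying $\alpha$ and $f$ by $\sqrt\eta$ transforms \eqref{eq-flow} into the same flow with $\eta=1$. \emph{In the proofs we therefore assume $\eta=1$.}

Let $V_t=T(f-g_t)$. For ReLU, $\int(f-g_t)Y(w\cdot x)\,dx=|w|V_t(\theta)$, and the flow reads
\[
\pa_t\alpha=|w|V(\theta),\qquad \pa_t|w|=\alpha V(\theta),\qquad |w|\,\pa_t\theta=\alpha\nabla V(\theta).
\]
Hence $|w|^2-\alpha^2=1$. We set $\omega(a)=\sqrt{1+a^2}$ for ReLU and $\omega(a)=1$ for FReX. In both cases $\pa_t\alpha=\omega(\alpha)V(\theta)$ and $\pa_t\theta=\alpha\nabla V(\theta)/\omega(\alpha)$. In terms of $a_t=\alpha_t\circ\theta_t^{-1}$, this becomes
\begin{equation}\label{eq-euler}
\pa_ta+v\cdot\nabla a=\omega(a)V,\qquad \pa_t\rho+\dv(\rho v)=0,\qquad v=\frac{a}{\omega(a)}\nabla V,
\end{equation}
with $a_0=0$ and $\rho_0=1$. Since $g_t=T(a\,\omega(a)\rho)$, the system is closed by
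\[
V=K\sigma,\qquad K=T^2,\qquad \sigma=\psi-a\,\omega(a)\rho.
\]
It follows from \eqref{eq-euler} that
\begin{equation}\label{eq-V}
\pa_t\sigma=-P_tV,\qquad \pa_tV=-KP_tV,\qquad P_tV=p_tV-\dv(q_t\nabla V),
\end{equation}
where
\begin{equation}\label{eq-pq}
q=a^2\rho,\qquad p=(1+2a^2)\rho\ \text{ for ReLU},\qquad p=\rho\ \text{ for FReX}.
\end{equation}
We write $c_t=(p_t-1,q_t)$. Note that $\norm{f-g_t}_j\asymp\norm{V_t}_{j+r}\asymp\norm{\sigma_t}_{j-r}$.

%%%%%%%%%%%%%%%%%%%%%%%
\section{The operator governing the learning process}\label{s-operator}

We fix $m=d+7$, so that $H^m\subset C^6$ and $N=m+4r+3$. For a pair of functions $c=(b,q)$, we set
\[
B(c)V=bV-\dv(q\nabla V).
\]
Thus $P_t=1+B(c_t)$. We call a pair of degrees $(k,l)$ \emph{near} if $|k-l|\le\frac12\max(k,l)$, and \emph{far} otherwise. We split $B=B^\flat+B^\sharp$, where $B^\flat$ is the sum of the blocks $\Pi_lB\Pi_k$ over the near pairs. All three operators are symmetric. The advantage of $B^\flat(c)$ is that it acts on every Sobolev space, even if $c$ has limited smoothness.

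\begin{lem}\label{l-blocks}
With constants depending only on $d$ and $j$, we have
\begin{align}
\norm{B^\flat(c)V}_j&\lesssim\norm{c}_m\norm{V}_{j+2},\qquad j\in\re,\label{eq-near}\\
\norm{B^\sharp(c)V}_j&\lesssim\norm{c}_{j+1}\norm{V}_m,\qquad j\ge0,\label{eq-far}\\
\norm{B^\sharp(c)V}_0&\lesssim\norm{c}_m\norm{V}_0.\label{eq-far0}
\end{align}
Moreover, if $V$ is smooth, $U=\Lambda^jV$ and $\phi=\Lambda^{-2}U$, then
\begin{equation}\label{eq-identity}
\begin{split}
\jap{B^\flat(c)V,V}_j={}&\int\Bigl(bU^2+q|\nabla U|^2-\frac{j^2}{2}\tr\bigl(\nabla^2q\,(\nabla^2\phi)^2\bigr)\Bigr)\\
&+O\bigl(\norm{c}_m\norm{U}_0\norm{U}_{-1}\bigr).
\end{split}
\end{equation}
\end{lem}

\begin{proof}
If $V_k$ and $V_l$ are harmonics of degrees $k$ and $l$, then $V_kV_l$ contains only degrees $\ge|k-l|$. The same is true of $2\nabla V_k\cdot\nabla V_l=\Delta(V_kV_l)-V_k\Delta V_l-V_l\Delta V_k$. Hence $\Pi_lB(c)\Pi_k$ depends only on $\Pi_{\ge|k-l|}c$. By the Sobolev embedding,
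\begin{equation}\label{eq-block}
\norm{\Pi_lB(c)\Pi_k}_{L^2\to L^2}\lesssim\lambda_k\lambda_l(1+|k-l|)^{-6}\norm{c}_m.
\end{equation}
Schur's test gives \eqref{eq-near} and \eqref{eq-far0}.

Let $V_k=\Pi_kV$. The function $B^\sharp(c)V_k$ is a spectral projection of $B(\Pi_{>k/2}c)V_k$. For an integer $j\ge0$, the Leibniz rule and the bound $\norm{V_k}_{C^n}\lesssim\lambda_k^{n+d}\norm{V_k}_0$ give
\[
\norm{B(\Pi_{>k/2}c)V_k}_j\lesssim\sum_{n=0}^{j+1}\norm{\Pi_{>k/2}c}_n\,\lambda_k^{j+2-n+d}\norm{V_k}_0
\lesssim\norm{c}_{j+1}\lambda_k^{1+d}\norm{V_k}_0.
\]
This extends to real $j\ge0$ by interpolation in $c$. Summing over $k$ proves \eqref{eq-far}.

For \eqref{eq-identity}, let $U_k=\Pi_kU$ and $\xi=\log(\lambda_l/\lambda_k)$. By symmetry,
\[
\jap{B^\flat V,V}_j=\sum_{\text{near}}\cosh(j\xi)\jap{BU_k,U_l}.
\]
For near pairs, $|\xi|\lesssim|k-l|/\lambda_k\lesssim1$, and
\[
\cosh(j\xi)=1+\frac{j^2}{4}(\cosh2\xi-1)+O(\xi^4)
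=1+\frac{j^2}{8}\frac{(\lambda_l^2-\lambda_k^2)^2}{\lambda_k^2\lambda_l^2}+O(\xi^4).
\]
We drop the term $O(\xi^4)$, and then we extend the sum to all pairs. By \eqref{eq-block}, the blocks removed or added have norm $\lesssim(\lambda_k\lambda_l)^{-1}(1+|k-l|)^{-2}\norm{c}_m$. Therefore
\[
\jap{B^\flat V,V}_j=\jap{BU,U}+\frac{j^2}{8}\jap{[\Delta,[\Delta,B]]\phi,\phi}+O(\norm{c}_m\norm{U}_{-1}^2).
\]
Now $[\Delta,[\Delta,B]]$ equals $-4(\nabla^2q\cdot\nabla^2)\Delta$ plus a differential operator of order three whose coefficients have $C^1$ norm $\lesssim\norm{c}_m$. Two integrations by parts in the leading term, and one in the others, give \eqref{eq-identity}, since $\norm{\phi}_2\norm{\phi}_1=\norm{U}_0\norm{U}_{-1}$.
\end{proof}

In particular, if $q\ge0$, then
\begin{equation}\label{eq-crude}
\jap{(1+B^\flat(c))V,V}_j\ge(1-C_j\norm{c}_m)\norm{V}_j^2.
\end{equation}
The next lemma is the precise form of this inequality, and it is where the exponent appears.

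\begin{lem}\label{l-garding}
Let $a,\rho\in H^m$ with $\rho>0$, and let $c=(p-1,q)$ be given by \eqref{eq-pq}. Suppose that $j\ge0$ and $(j^2-\frac14)|\nabla a|^2<1$ on $\{a=0\}$. Then, for smooth $V$,
\[
\jap{(1+B^\flat(c))V,V}_j\ge C^{-1}\norm{V}_j^2-C\norm{V}_0^2,
\]
with $C$ locally uniform in $(a,\rho)\in H^m\times H^m$.
\end{lem}

\begin{proof}
We use \eqref{eq-identity}. We have $\nabla^2q\le\Theta\,\mathrm{Id}$ for the Lipschitz function $\Theta=2\rho|\nabla a|^2+C|a|$. Integrating by parts twice, we obtain
\[
\int\tr\bigl(\nabla^2q\,(\nabla^2\phi)^2\bigr)\le\int\Theta|\nabla^2\phi|^2=\int\Theta U^2+O(\norm{U}_0\norm{U}_{-1}).
\]
Next we expand $\int\rho\,|a\nabla U+\frac12U\nabla a|^2\ge0$ and integrate the cross term by parts. This gives the Hardy inequality
\[
\int\rho a^2|\nabla U|^2\ge\int\Bigl(\frac14\rho|\nabla a|^2-C|a|\Bigr)U^2.
\]
Thus, for $0<\vartheta<1$, the left side in the lemma is at least
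\[
\vartheta\int\rho a^2|\nabla U|^2+\int\Phi\,U^2-C\norm{U}_0\norm{U}_{-1},
\]
where
\[
\Phi=p-\Bigl(j^2-\frac{1-\vartheta}{4}\Bigr)\rho|\nabla a|^2-C|a|.
\]
On $\{a=0\}$ we have $p=\rho$, so $\Phi>0$ there if $\vartheta$ is small. By compactness, $\Phi\ge C_1^{-1}-C_1a^2$ everywhere. This persists, with a larger $C_1$, under small changes of $(a,\rho)$. Finally,
\[
\norm{aU}_0^2\le\norm{aU}_1\norm{aU}_{-1}\lesssim(\norm{a\nabla U}_0+\norm{U}_0)\norm{U}_{-1}.
\]
Young's inequality gives the lower bound $C^{-1}\norm{V}_j^2-C\norm{V}_{j-1}^2$, and we conclude by interpolation.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the learning process}\label{s-upper}

We use the notation
\begin{gather*}
R=R(t)=(1+t)^{1/(2r)},\qquad X_j=\norm{a}_{j+1}+\norm{\rho-1}_j,\\
E_j(V)=\jap{K^{-1}V,V}_{j-r}\asymp\norm{V}_j^2.
\end{gather*}
Thus $E_r(V_t)=L(t)$, and $R^{-n}$ is integrable in time if and only if $n>2r$. Implied constants never depend on $t$.

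We also use the standard product, composition and commutator estimates \cite{KP,Taylor}. For real $j\ge1$ and smooth $F$ with $F(0)=0$, they read
\begin{gather*}
\norm{uv}_j\lesssim\norm{u}_{L^\infty}\norm{v}_j+\norm{u}_j\norm{v}_{L^\infty},\qquad
\norm{F(u)}_j\le C(\norm{u}_{L^\infty})\norm{u}_j,\\
\norm{[\Lambda^j,v\cdot\nabla]u}_0\lesssim\norm{v}_{C^1}\norm{u}_j+\norm{v}_j\norm{u}_{C^1}.
\end{gather*}

\subsection{Global existence}

\begin{proof}[Proof of Proposition~\ref{p-conv}]
Let $j\ge m$. As long as $X_m\le1$, we have $\norm{v}_{C^1}\lesssim\norm{V}_m$ and $\norm{v}_{j+1}\lesssim\norm{V}_{j+2}+\norm{V}_mX_j$. The energy estimate for \eqref{eq-euler} is therefore
\begin{equation}\label{eq-transport}
X_j'\lesssim\norm{V}_{j+2}+\norm{V}_mX_j.
\end{equation}
Also $\norm{V}_{j+4}\lesssim\norm{\psi}_j+X_j$, since $2r\ge4$. The usual iteration for transport equations is then bounded in $H^{j+1}\times H^j$ and contracts in $H^1\times L^2$ for a short time. It gives a smooth solution, which continues as long as $X_m<1$ and depends continuously on $\psi$ on bounded time intervals. Its characteristics solve \eqref{eq-flow}. That equation is locally Lipschitz in the supremum norm (away from $w=0$, for ReLU), so there is no other solution.

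Let $\e=\norm{\psi}_N>0$, and let $\e_1<1$ be a small constant depending only on $d$. We work on the maximal time interval on which
\begin{equation}\label{eq-boot}
X_m\le\e_1,\qquad \int_0^t(1+\tau)\norm{V_\tau}_m\,d\tau\le1.
\end{equation}
By \eqref{eq-transport} and Gronwall's lemma,
\begin{equation}\label{eq-X}
\norm{c_t}_j\lesssim X_j\lesssim\int_0^t\norm{V_\tau}_{j+2}\,d\tau,\qquad j\ge m.
\end{equation}
By \eqref{eq-V}, $E_j'=-2\jap{P_tV,V}_{j-r}$, where $E_j=E_j(V_t)$. For $j\ge m+2$, \eqref{eq-far} gives
\[
|\jap{B^\sharp(c_t)V,V}_{j-r}|\le\norm{B^\sharp(c_t)V}_{j-2r}\norm{V}_j\lesssim\norm{c_t}_{j-2}\norm{V}_m\norm{V}_j.
\]
Together with \eqref{eq-crude} and \eqref{eq-X}, this yields
\begin{equation}\label{eq-energy}
E_j'\le-2(1-C_j\norm{c_t}_m)\norm{V}_{j-r}^2+C_j\,t\norm{V}_m\sup_{[0,t]}E_j.
\end{equation}
We choose $\e_1$ so that $C_N\norm{c_t}_m\le1$ and $p\ge\rho\ge\frac12$. Gronwall's lemma then gives $\norm{V_t}_N\lesssim\e$. Moreover, $E_r'\le-\norm{V}_0^2$ and $\norm{V}_r\le\norm{V}_0^{1-r/N}\norm{V}_N^{r/N}$. Hence $e=E_r/\e^2$ satisfies $e'\le-C^{-1}e^{N/(N-r)}$. Integrating and interpolating, we find
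\begin{equation}\label{eq-small}
\norm{V_t}_j\lesssim\e R^{j-N},\qquad r\le j\le N,
\end{equation}
with constants depending only on $d$. Since $N=m+4r+3$, both quantities in \eqref{eq-boot} are $O(\e)$. For small $\e_0$ the solution is therefore global, and the estimates above hold for all $t$.

Whenever $X_{j+1}$ is bounded, \eqref{eq-euler} gives
\begin{equation}\label{eq-dtc}
\norm{\pa_ta}_j+\norm{\pa_t\rho}_j+\norm{\pa_tc}_j\lesssim\norm{V}_{j+2},\qquad j\ge m.
\end{equation}
This applies with $j=m$. So $(a_t,\rho_t,c_t)$ has a limit $(a_\infty,\rho_\infty,c_\infty)$ in $H^m$, and
\begin{equation}\label{eq-tail}
\norm{c_t-c_\infty}_m\lesssim\e R^{-2r-1}.
\end{equation}
Finally, $|\dv v|\lesssim\e\norm{V}_m$. Integrating along the characteristics, we obtain $\log\rho_t=O(\e^2)$.
\end{proof}

Since $V_t\to0$, we have $\psi=a_\infty\omega(a_\infty)\rho_\infty$. The functions $\psi$ and $a_\infty$ thus have the same zero set $\Sigma$, and $\kappa=\max_\Sigma|\nabla a_\infty|$. We set
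\[
s_*=\sqrt{\tfrac14+\kappa^{-2}},\qquad n_*=s_*+2r,\qquad\text{so that}\qquad \gamma=\frac{n_*-r}{r}.
\]
As $\kappa\lesssim\e_0$, we may assume that $s_*$ exceeds any prescribed constant depending only on $d$.

The convergence of $(a_t,\rho_t)$ is uniform on $\cO$, so the limit depends continuously on the target. It follows that $\kappa$ is continuous: it is upper semicontinuous by compactness, and lower semicontinuous because a zero with nonzero gradient persists under perturbation. From now on constants may depend on the target, but the constants in all upper bounds are locally uniform with respect to it.

\subsection{The rate of convergence}

For $n\ge N$, we consider the property
\[
(\mathrm H_n)\qquad\qquad \norm{V_t}_j\lesssim R^{j-n}\quad\text{for each }j\ge r.
\]
To prove Theorem~\ref{t-main}(i), we must show that it holds for all $n<n_*$.

\begin{lem}\label{l-allnorms}
If $n\ge N$ and $\norm{V_t}_r\lesssim R^{r-n}$, then $(\mathrm H_n)$ holds.
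\end{lem}

\begin{proof}
Let $j>n$, $\vartheta=r/(j-r)$ and $\bar E(t)=\sup_{[0,t]}E_j$. By \eqref{eq-energy}, Gronwall's lemma and interpolation,
\[
\bar E\lesssim1+\int_0^t\norm{V}_{j-r}^2\,d\tau
\lesssim1+\bar E^{1-\vartheta}\int_0^t\norm{V}_r^{2\vartheta}\,d\tau
\lesssim1+\bar E^{1-\vartheta}R^{2\vartheta(j-n)}.
\]
Thus $\bar E\lesssim R^{2(j-n)}$. The range $r\le j\le n$ follows by interpolation.
\end{proof}

Let $P^\flat=1+B^\flat(c_\infty)$. By \eqref{eq-crude} and \eqref{eq-far0}, for small $\e_0$ we have
\begin{equation}\label{eq-L2}
\jap{P^\flat V,V}\ge\tfrac12\norm{V}_0^2,\qquad |\jap{B^\sharp(c_\infty)V,V}|\le\tfrac14\norm{V}_0^2.
\end{equation}
Let $\cH$ be the space $H^r$ with the inner product $\jap{K^{-1}V,W}$. The operator $\cA=KP^\flat$ is bounded, self-adjoint, positive and injective on $\cH$, and its quadratic form is $\jap{P^\flat V,V}$.

\begin{lem}\label{l-source}
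If $\vartheta\ge0$ and $r+2r\vartheta<n_*$, then $\norm{\cA^{-\vartheta}V}_\cH\lesssim\norm{V}_{r+2r\vartheta}$.
\end{lem}

\begin{proof}
Let $r\le j<s_*$ and $h\in H^j$. By \eqref{eq-L2}, the equation $\Pi_{\le k}P^\flat W_k=\Pi_{\le k}h$ has a solution of degree $\le k$, with $\norm{W_k}_0\le2\norm{h}_0$. Since $\jap{P^\flat W_k,W_k}_j=\jap{h,W_k}_j$, Lemma~\ref{l-garding} gives $\norm{W_k}_j\lesssim\norm{h}_j$. A weak limit $W$ solves $P^\flat W=h$. Taking $h=K^{-1}V$, we obtain
\begin{equation}\label{eq-inverse}
\norm{\cA^{-1}V}_j\lesssim\norm{V}_{j+2r},\qquad r\le j<s_*.
\end{equation}
The case $j=r$ and complex interpolation prove the lemma for $0\le\vartheta\le1$. For $\vartheta>1$, we use \eqref{eq-inverse} with $j=r+2r(\vartheta-1)$ and argue by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}{\rm(i)}]
By \eqref{eq-small} and Lemma~\ref{l-allnorms}, $(\mathrm H_N)$ holds. It suffices to show that $(\mathrm H_n)$ implies $(\mathrm H_{n'})$ whenever $n\le n'\le n+1$ and $n'<n_*$. We write $n'=r+2r\vartheta$ and
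\[
\pa_tV=-\cA V-KF_t,\qquad F_t=B^\flat(c_t-c_\infty)V_t+B^\sharp(c_t)V_t.
\]
By Lemma~\ref{l-blocks}, $(\mathrm H_n)$, \eqref{eq-X} and \eqref{eq-tail},
\[
\norm{KF_t}_{n'}\lesssim\norm{F_t}_{n-3}\lesssim\norm{c_t-c_\infty}_m\norm{V}_{n-1}+\norm{c_t}_{n-2}\norm{V}_m\lesssim R^{-2r-1}.
\]
This is integrable in time. Duhamel's formula and Lemma~\ref{l-source} show that $\cA^{-\vartheta}V_t$ is bounded in $\cH$. H\"older's inequality for the spectral measure of $\cA$ then gives
\[
\jap{P^\flat V_t,V_t}\gtrsim E_r^{1+1/(2\vartheta)}.
\]
On the other hand, $P_t=P^\flat+B^\sharp(c_\infty)+B(c_t-c_\infty)$. By \eqref{eq-L2} and \eqref{eq-tail},
\[
E_r'\le-\jap{P^\flat V,V}+CR^{-2r-1}E_r\le-C^{-1}E_r^{1+1/(2\vartheta)}+CR^{-2r-1}E_r.
\]
The last term is removed by a bounded integrating factor. We conclude that $E_r\lesssim(1+t)^{-2\vartheta}=R^{2(r-n')}$, and Lemma~\ref{l-allnorms} gives $(\mathrm H_{n'})$.
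\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality of the exponent}\label{s-lower}

We fix a target $\psi_0\in\cO$ with $\kappa>0$, and a number $0<\nu<1$. We set $s=s_*(\psi_0)+\nu/2$. Let $\cU$ be a small open neighborhood of $\psi_0$, on which
\[
s_*<s<s_*+\nu.
\]
Since $s+3<n_*$, the property $(\mathrm H_{s+3})$ holds on $\cU$, uniformly for $j\le s+4$. We shall construct a distribution $\ell\in H^{-s}$ such that $\jap{\sigma_t,\ell}$ has a limit. We then show that this limit can be changed by perturbing the target.

\subsection{Dependence on the target}

Let $\psi$ and $\tilde\psi=\psi+h$ belong to $\cU$. We mark the objects associated with $\tilde\psi$ by a tilde, and we write $\delta V=\tilde V-V$, $\delta c=\tilde c-c$, and so on.

\begin{lem}\label{l-diff}
There is $C_0$, depending only on $d$, such that, uniformly on $\cU$,
\begin{equation}\label{eq-package}
\begin{aligned}
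\norm{V_t}_j&\lesssim R^{j-s+C_0},&&r\le j\le s+3,\\
\norm{c_t-c_\infty}_j&\lesssim R^{j-s+C_0},&&m\le j\le s-C_0,\\
\norm{c_t}_{s+1}&\lesssim R^{C_0}.
\end{aligned}
\end{equation}
The same estimates hold for $\delta V$ and $\delta c$, with an additional factor $\norm{h}_{s-1}$ on the right.
\end{lem}

It is essential for what follows that the index $s-1$ is smaller than $s_*$.

\begin{proof}
Below, the exponents $C$ in $R^C$ depend only on $d$. By $(\mathrm H_{s+3})$ and \eqref{eq-X}, $X_{s-2r}$ is bounded and $X_{s+2}\lesssim R^C$. With \eqref{eq-dtc}, this gives \eqref{eq-package}. For the differences, we set
\begin{gather*}
n=s-4r,\qquad M=\norm{h}_{s-1},\qquad W=\delta V,\qquad \Xi_j=\norm{\delta a}_{j+1}+\norm{\delta\rho}_j,\\
\beta_j=\norm{V}_j+\norm{\tilde V}_j\lesssim R^{j-n-4r-3}.
\end{gather*}

\noindent\textbf{1. }The differences of the parameters vanish at $t=0$, and they satisfy
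\[
\pa_t\delta a+v\cdot\nabla\delta a=\delta(\omega(a)V)-\delta v\cdot\nabla\tilde a,\qquad
\pa_t\delta\rho+\dv(v\,\delta\rho)=-\dv(\tilde\rho\,\delta v).
\]
For $m\le j\le n-2$, both solutions have bounded $X_{j+1}$. The energy estimate then gives $\Xi_j'\lesssim\norm{W}_{j+2}+\beta_{j+2}\Xi_j$, and hence
\begin{equation}\label{eq-dlow}
\norm{\delta c}_j\lesssim\Xi_j\lesssim t\sup_{[0,t]}\norm{W}_{j+2},\qquad m\le j\le n-2.
\end{equation}
For $j$ up to $s+1$, we use the product and commutator estimates with only one high norm in each term. They give $\Xi_j'\lesssim\norm{W}_{j+2}+\beta_m\Xi_j+R^C(\norm{W}_m+\Xi_m)$, and hence
\begin{equation}\label{eq-dhigh}
\norm{\delta c}_j\lesssim R^C\sup_{[0,t]}\norm{W}_{j+2},\qquad m\le j\le s+1.
\end{equation}

\noindent\textbf{2. }We have
\begin{equation}\label{eq-W}
\pa_tW=-KP_tW-KB(\delta c)\tilde V,\qquad W_0=Kh,\qquad \norm{W_0}_{s+3}\lesssim M.
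\end{equation}
At the lowest level, this gives
\begin{equation}\label{eq-Wr}
E_r(W)'\le-\norm{W}_0^2+C\norm{\delta c}_m\beta_r\norm{W}_r.
\end{equation}
At level $n$, we write $P_t=P^\flat+B^\flat(c_t-c_\infty)+B^\sharp(c_t)$. Lemma~\ref{l-garding} applies with $j=n-r<s_*$. By \eqref{eq-far}, the term with $B^\sharp$ is $O(\norm{W}_m\norm{W}_{n-r})$, and it is absorbed by interpolation because $m<n-r$. Thus
\[
E_n(W)'\le C\norm{W}_0^2+C\norm{c_t-c_\infty}_m\norm{W}_n^2+C\norm{\delta c}_{n-2}\beta_n\norm{W}_n.
\]
Let $G=E_n(W)+C_1E_r(W)$, with $C_1$ large. By \eqref{eq-tail}, \eqref{eq-dlow} and \eqref{eq-Wr},
\[
G'\lesssim(R^{-2r-1}+t\beta_n)\sup_{[0,t]}G.
\]
The coefficient is integrable, so $\norm{W_t}_n\lesssim M$.

\medskip
\noindent\textbf{3. }Let $e=E_r(W)^{1/2}/M$. By \eqref{eq-Wr}, \eqref{eq-dlow}, and interpolation between $H^0$ and $H^n$,
\[
e'\le-C^{-1}e^{1+2r/(n-r)}+C(1+t)^{-1}R^{r-n}.
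\]
A large multiple of $R^{r-n}$ is a supersolution. Therefore $\norm{W_t}_j\lesssim R^{j-n}M$ for $r\le j\le n$. The equations in step~1 now give
\[
\norm{\pa_t\delta c}_j\lesssim\norm{W}_{j+2}+\beta_{j+2}\Xi_{j+1}\lesssim R^{j+2-n}M,\qquad m\le j\le n-3.
\]
Integration over $[t,\infty)$ proves the required bound on $\delta c_t-\delta c_\infty$.

\medskip
\noindent\textbf{4. }For $n<j\le s+3$, we use only that $K$ gains four derivatives. By \eqref{eq-W} and \eqref{eq-dhigh},
\[
\norm{\pa_tW}_j\lesssim R^C(\norm{W}_{j-2}+\norm{\delta c}_{j-3})\lesssim R^{C}\sup_{[0,t]}\norm{W}_{j-1}.
\]
We apply this with $j=n+1,\dots,s+3$. The number of steps is $4r+3$, which depends only on $d$. So $\norm{W_t}_{s+3}\lesssim R^CM$, and \eqref{eq-dhigh} gives $\norm{\delta c_t}_{s+1}\lesssim R^CM$.
\end{proof}

We fix an integer $I\ge2C_0+m+4r$, depending only on $d$. Our last requirement on $\e_0$ is that $s_*\ge5I$ on $\cO$. Since $c_t$ vanishes at $t=0$, Lemma~\ref{l-diff} implies
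\begin{equation}\label{eq-cinf}
\norm{c_\infty}_{C^{4I}}\lesssim1,\qquad \norm{\delta c_\infty}_{C^{4I}}\lesssim\norm{h}_{s-1}.
\end{equation}

\subsection{An almost conserved quantity}

For the target $\psi_0$, let $z_0\in\Sigma$ be a point where $|\nabla a_\infty|=\kappa$. For every target in $\cU$, the zero set $\Sigma$ is a smooth hypersurface near $z_0$, and we parametrize it as a graph over the zero set of $\psi_0$. We use the associated normal coordinates $(u,y)$, where $u$ is the signed distance to $\Sigma$ and $y\in\re^{d-1}$. The variable $y$ is absent if $d=1$. These coordinates depend continuously on the target, and only through this piece of $\Sigma$. We denote the norm of $L^2_yH^j_u$ in the chart by $\norm{\cdot}_{(j)}$, so that $\norm{\cdot}_{(j)}\lesssim\norm{\cdot}_j$ for $j\ge0$. We set
\[
\kappa(y)^2=|\nabla a_\infty(0,y)|^2=\frac{\pa_u^2q_\infty}{2p_\infty}(0,y),\qquad
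s_*(y)=\sqrt{\tfrac14+\kappa(y)^{-2}},
\]
and $\zeta(y)=-\frac12-s_*(y)$. After shrinking the chart and $\cU$, we have
\begin{equation}\label{eq-range}
s_*\le s_*(y)\le s'<s
\end{equation}
for a fixed number $s'$. We choose smooth cutoffs $\chi_0(u)$ and $\chi(y)\ge0$, equal to $1$ near the origin, whose product is supported in the chart.

For a coefficient pair $c$, let $\hat c$ be its Taylor polynomial of degree $I$ in $u$ at $u=0$. Let $\hat P=1+B(\hat c_\infty)$. The coefficients of this symmetric operator are smooth in $u$.

\begin{lem}\label{l-ell}
For each target in $\cU$, there is a complex-valued distribution $\ell$, supported in the chart, such that
\begin{equation}\label{eq-ell}
\norm{\ell}_{(-s)}+\norm{u^I\ell}_{(I-s)}+\norm{\hat P\ell}_{(I-s)}\lesssim1,
\end{equation}
and such that, for small $u>0$,
\begin{equation}\label{eq-lead}
\ell(u,y)=\chi(y)\,u^{\zeta(y)}+O(u^{1/2-s}).
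\end{equation}
It depends continuously on the target, as a distribution. If $\psi$ and $\psi+h$ have the same zero set near $z_0$, then the differences of $\ell$, $u^I\ell$ and $\hat P\ell$ are $O(\norm{h}_{s-1})$ in the norms of \eqref{eq-ell}.
\end{lem}

\begin{proof}
We use the Frobenius method. Let $D=u\pa_u$. We have $p_\infty=\rho_\infty(0,y)+O(u)$ and $q_\infty=\rho_\infty(0,y)\kappa(y)^2u^2+O(u^3)$. Hence
\[
\hat P=P^{(0)}+uP^{(1)},\qquad P^{(0)}=\rho_\infty(0,y)\bigl(1-\kappa(y)^2D(D+1)\bigr).
\]
Here $P^{(1)}$ is an operator of order two in $D$ and $\pa_y$, with coefficients smooth in $u$ and of class $C^{3I-1}$ in $y$.

We recall that the distributions $(u+i0)^\zeta$ are entire in $\zeta$, equal $u^\zeta$ for $u>0$, and obey the usual rules for differentiation and for multiplication by $u$ \cite[Sections~3.2 and~7.1]{Hormander}. Their derivatives in $\zeta$ are $(u+i0)^\zeta\log^l(u+i0)$. After multiplication by a cutoff, these have Fourier transforms $O(|\xi|^{-\zeta-1}\log^l|\xi|)$ at infinity, for real $\zeta$. They therefore belong to $H^j$ for $j<\zeta+\frac12$, and they depend smoothly on $\zeta$ in that range. We look for
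\[
\ell=\chi_0(u)\sum_{k=0}^{I-1}(u+i0)^{\zeta(y)+k}\,e_k\bigl(y,\log(u+i0)\bigr),\qquad e_0=\chi(y),
\]
where each $e_k$ is a polynomial in its second argument.

On the $k$-th term, $P^{(0)}$ acts on the polynomial $e_k$ by a triangular matrix with diagonal entries
\[
\rho_\infty(0,y)\,\kappa(y)^2\,k\,(2s_*(y)-k).
\]
In particular, it annihilates the term $k=0$, and it is invertible for $1\le k<I$. The operator $uP^{(1)}$ raises the power of $u$ by at least one, and the derivatives of $\zeta(y)$ only produce further logarithms. We expand the coefficients of $P^{(1)}$ in $u$, and we choose $e_1,\dots,e_{I-1}$ successively so as to cancel the powers $\zeta+1,\dots,\zeta+I-1$ in $\hat P\ell$. Each step uses at most two derivatives in $y$.

What remains in $\hat P\ell$ is a finite sum of distributions $(u+i0)^{\zeta(y)+I}\log^l(u+i0)$, multiplied by compactly supported functions that are smooth in $u$ and continuous in $y$. This includes the terms containing derivatives of $\chi_0$. Now \eqref{eq-ell} and \eqref{eq-lead} follow from \eqref{eq-range}. In fixed coordinates, $\zeta$ and all the coefficients just constructed are Lipschitz functions of $c_\infty\in C^{4I}$. They also depend continuously on the coordinates. The remaining claims follow from \eqref{eq-cinf} and the strict inequality $s'<s$.
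\end{proof}

\begin{lem}\label{l-Q}
The limit $Q(\psi)=\lim_{t\to\infty}\jap{\sigma_t,\ell}$ exists and is continuous on $\cU$. If $\psi$ and $\psi+h$ belong to $\cU$ and have the same zero set near $z_0$, then
\begin{equation}\label{eq-dQ}
Q(\psi+h)-Q(\psi)=\jap{h,\ell}+O(\norm{h}_{s-1}).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq-V},
\begin{equation}\label{eq-three}
-\frac{d}{dt}\jap{\sigma_t,\ell}=\jap{V,\hat P\ell}+\jap{B(\hat c_t-\hat c_\infty)V,\ell}+\jap{B(c_t-\hat c_t)V,\ell}.
\end{equation}
We estimate the three terms by \eqref{eq-package} and \eqref{eq-ell}. The first is $\lesssim\norm{V}_{s-I}\lesssim R^{C_0-I}$. In the second, the coefficients are polynomials in $u$, so it is bounded by a constant times
\[
\norm{B(\hat c_t-\hat c_\infty)V}_{(s)}\lesssim\norm{c_t-c_\infty}_{I+m}\norm{V}_{s+2}\lesssim R^{I+m+2+2C_0-s}.
\]
For the third, we write $c_t=(b,q)$ and
\[
B(c_t-\hat c_t)V=(b-\hat b)V-\nabla(q-\hat q)\cdot\nabla V-(q-\hat q)\Delta V.
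\]
Each of these coefficients, say $\Gamma$, vanishes to order at least $I$ at $u=0$, and satisfies $\norm{\Gamma}_{(s)}\lesssim\norm{c_t}_{s+1}$. By Taylor's formula,
\[
u^{-I}\Gamma(u,y)=\int_0^1\frac{(1-\tau)^{I-1}}{(I-1)!}(\pa_u^I\Gamma)(\tau u,y)\,d\tau.
\]
The dilation by $\tau$ has norm $O(\tau^{-1/2})$ on $H^{s-I}$ of an interval centered at $0$. Hence $\norm{u^{-I}\Gamma}_{(s-I)}\lesssim\norm{c_t}_{s+1}$. We move the factor $u^I$ onto $\ell$, and we bound the derivatives of $V$ in the supremum norm. The third term is then
\[
\lesssim\norm{c_t}_{s+1}\norm{V}_{s-I+m}\norm{u^I\ell}_{(I-s)}\lesssim R^{2C_0+m-I}.
\]
By the choice of $I$, and since $s\ge5I$, all three terms are $O(R^{-4r})=O((1+t)^{-2})$. So $\jap{\sigma_t,\ell}$ converges uniformly on $\cU$, and its limit is continuous.

Since $\sigma_0=\psi$, the number $Q(\psi)$ equals $\jap{\psi,\ell}$ minus the time integral of the right side of \eqref{eq-three}. For two targets with the same zero set, the coordinates coincide. The first term of \eqref{eq-three} is then bilinear in $(V,\hat P\ell)$, and the other two are trilinear in $(c,V,\ell)$. We take the difference in one factor at a time, and we repeat the estimates above with the difference bounds of Lemmas~\ref{l-diff} and~\ref{l-ell}. The integrals differ by $O(\norm{h}_{s-1})$. Finally,
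\[
\jap{\tilde\psi,\tilde\ell}-\jap{\psi,\ell}=\jap{h,\ell}+\jap{\tilde\psi,\delta\ell}=\jap{h,\ell}+O(\norm{h}_{s-1}).\qedhere
\]
\end{proof}

\begin{lem}\label{l-dense}
The set $\{Q\ne0\}$ is open and dense in $\cU$.
\end{lem}

\begin{proof}
It is open by continuity. Suppose that $Q(\psi)=0$. Choose a nonzero function $\varphi\in C_c^\infty((1,2))$ with $\varphi\ge0$, and set
\[
h_\Omega(u,y)=\varphi(\Omega u)\chi(y),\qquad \Omega\gg1,
\]
in the coordinates of $\psi$. For ReLU we add the antipodal copy, which does not meet the support of $\ell$. We have $\norm{h_\Omega}_{s-1}\lesssim\Omega^{s-3/2}$. By \eqref{eq-lead} and \eqref{eq-range},
\[
|\jap{h_\Omega,\ell}|\ge C^{-1}\Omega^{s_*-1/2}-C\Omega^{s-3/2}.
\]
For fixed $\Omega$ and small $\tau$, the target $\psi+\tau h_\Omega$ belongs to $\cU$ and has the same zero set as $\psi$. So \eqref{eq-dQ} gives
\[
|Q(\psi+\tau h_\Omega)|\ge|\tau|\bigl(C^{-1}\Omega^{s_*-1/2}-C\Omega^{s-3/2}\bigr),
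\]
with $C$ independent of $\Omega$ and $\tau$. Since $s<s_*+1$, we can fix $\Omega$ so that the bracket is positive. Letting $\tau\to0$ proves the density.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{t-main}{\rm(ii)} and {\rm(iii)}]
For $0<\nu<1$, let $\cG_\nu$ be the interior of the set of targets in $\cO$ for which $\kappa>0$ and
\begin{equation}\label{eq-floor}
\liminf_{t\to\infty}\norm{V_t}_{n_*+\nu}>0.
\end{equation}
On $\cU$ we have $|\jap{\sigma_t,\ell}|\lesssim\norm{\sigma_t}_s\lesssim\norm{V_t}_{n_*+\nu}$. Hence $\{Q\ne0\}\subset\cG_\nu$. As $\psi_0$ was arbitrary, Lemma~\ref{l-dense} shows that $\cG_\nu$ is dense in $\{\kappa>0\}$. The latter set is contained in $\cO_\pm$. It is dense there, since by Sard's theorem we may subtract an arbitrarily small regular value from $\psi$. Thus $\cG_\nu$ is open and dense in $\cO_\pm$.

Let the target belong to $\cG_\nu$, and let $r\le j\le n_*$. By \eqref{eq-floor} and $(\mathrm H_{n_*-\nu})$, for large $t$,
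\[
1\lesssim\norm{V}_{n_*+\nu}^2\le\norm{V}_j\norm{V}_{2n_*+2\nu-j}\lesssim\norm{V}_j\,R^{n_*+3\nu-j}.
\]
The case $j=r$ gives $L(t)\gtrsim t^{-\gamma-3\nu/r}$. This proves (ii), since $\nu$ is arbitrary.

If $j>n_*+\nu$, we write $n_*+\nu=(1-\vartheta)r+\vartheta j$. Then
\[
1\lesssim\norm{V}_r^{1-\vartheta}\norm{V}_j^\vartheta\lesssim R^{2\nu-\vartheta(j-n_*)}\norm{V}_j^\vartheta,
\]
and so $\norm{V}_j\gtrsim R^{j-n_*-2\nu/\vartheta}$. For fixed $j$, the number $\vartheta$ stays away from $0$ as $\nu\to0$. Together with (i), these bounds show that $\norm{V_t}_j=R^{j-n_*+o(1)}$ for every $j\ge r$ on the set $\bigcap_{k\ge2}\cG_{1/k}$. This set is dense by Baire's theorem, and the first statement of (iii) follows.

Finally, let $d=1$. For $\psi_0$, the maximum defining $\kappa$ is attained at finitely many simple zeros. For nearby targets it is attained at the continuation of one of them. By Lemma~\ref{l-dense}, the numbers $Q$ associated with these zeros are all nonzero on an open dense subset of a neighborhood of $\psi_0$. As there is no variable $y$, the distribution $\ell$ at a maximizing zero belongs to $H^{-s_*-\nu}$ for every $\nu>0$. On that open dense subset, \eqref{eq-floor} therefore holds for all $\nu$ at once.
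\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Several observations}\label{s-obs}

\subsection{The fixed bias model is a singular limit}

We return to a general $\eta>0$. Fix a smooth target with $J=\max_{\{\psi=0\}}|\nabla\psi|>0$. By Proposition~\ref{p-conv}, $\kappa=\sqrt\eta\,J\,(1+O(\eta))$, and hence
\[
\gamma=1+\frac{2}{(d+3)J\sqrt\eta}+O(\sqrt\eta),\qquad\eta\to0.
\]
For each $\eta$, the exceptional set in Theorem~\ref{t-main}(iii) is meager. A generic smooth target with sign-changing $\psi$, of any size, therefore obeys the power law for all sufficiently small rational $\eta>0$. Meanwhile, the density of the neurons stays within $O(\eta)$ of the uniform density. Nearly uniform biases, as observed in \cite{MN}, thus do not imply the convergence rate of the fixed bias model.

\subsection{Spectral bias}

In the fixed bias model the frequencies evolve independently, and for a polynomial target the error has bounded degree for all time. Under the conclusion of Theorem~\ref{t-main}(iii), we have instead
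\[
\frac{\norm{f-g_t}_1}{\norm{f-g_t}_0}=t^{1/(d+3)+o(1)},\qquad\qquad
\norm{g_t}_j\to\infty\quad\text{for }j>s_*+r.
\]
For $d=1$ this holds for a dense set of trigonometric polynomials in $\cO_\pm$. The error then has typical frequency $t^{1/4+o(1)}$, which is the resolution limit found in \cite{MN}, although the target contains no such frequencies. They are produced by the motion of the biases.

\subsection{An explicit exponent}

Suppose that $\psi$ is odd under a reflection of the sphere, and normalize $\eta=1$. By uniqueness, $a$ and $V$ are odd, so $a$, $V$ and $v$ vanish on the mirror. There the normal derivative $A=\pa_ua$ and the density satisfy
\[
\pa_tA=(1-A^2)\,\pa_uV,\qquad \pa_t\rho=-A\rho\,\pa_uV.
\]
Hence $A^2+\rho^2=1$ for all $t$, and in the limit $|\nabla\psi|=|A|\sqrt{1-A^2}$. If $f\in\cO$ and the zero set of $\psi$ is a union of such mirrors, it follows that, for general $\eta$,
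\[
\kappa^2=\frac{1-\sqrt{1-4\eta J^2}}{2}.
\]
For example, $J=1$ for the FReX network and $f(x)=\sin x$.

The same computation shows that some restriction on $\eta$ is necessary. Since $|A|\rho\le\frac12$, no smooth solution of \eqref{eq-euler} can satisfy $\sigma_t\to0$ in $C^1$ if $\sqrt\eta\,|\nabla\psi|>\frac12$ at some point of a mirror.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and discussion}

We have determined the exponent of the loss for generic smooth targets, for ReLU networks in every dimension and for the FReX network, when both layers are trained and the rate of the hidden layer is small. If the weight function has no zeros, the decay is faster than every power. If it changes sign, the decay is generically a power law, whose exponent is set by the steepest point of the zero set.

We end with the limits of the result.
\begin{itemize}
\item The lower bound is generic. It covers a dense set of polynomials, but we do not decide whether $Q\ne0$ for a prescribed target such as $\sin x$.
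\item We have not optimized $\e_0$, and the exponents covered by the proof are large. For the symmetric targets of Section~\ref{s-obs}, the formula for $\gamma$ makes sense up to $\sqrt\eta\,J=\frac12$, where it gives $1+3/(d+3)$. We do not know whether the law holds in this whole range.
\item The initialization matters. Since the output weights start at zero, each position carries a single output weight, and this makes $q$ vanish where $\psi$ does. Independent random output weights are not covered.
\item The theorem concerns infinite width and continuous time. It would be interesting to know for how long a discrete network of given width follows the power law.
\end{itemize}

\end{document}
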